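# A Square-Root Threshold for Conditional Independence Tests of Models Trained on the Test Sample with an Application to Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence tests (CITs) have been proposed to detect whether the output $X$ of a trained model reveals an attribute $Y$ beyond the input text $Z$. Such dependence can arise when the model has seen the test data. We ask whether it then must arise. Suppose that the $n$ test rows are among the $N$ rows of the training corpus. We show that every learner with finitely many possible outputs can be modified so that each row satisfies the null hypothesis exactly and the whole test sample is within total variation distance $O(n/\sqrt N)$ of a null sample. No stability of the learner is required. The same holds for regression learners after adding output noise, at an asymptotically negligible cost in risk if $n=o(\sqrt N)$. The order $\sqrt N$ is optimal: beyond it, a CIT based on pairs of rows detects every rate-optimal learner of a sufficiently rich regression class. For Sobolev ellipsoids, we determine for every $n\le N$ the minimax rate of learners that no test can detect.

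## 1. Introduction

A conditional independence test (CIT) decides between $H_0:X\perp\!\!\!\perp Y\mid Z$ and its negation. To be useful, it has to keep its level and reject under the alternatives that occur in the application. Which alternatives occur depends on how the data are produced.

Simnacher et al. (2026) use CITs to evaluate large language models (LLMs). In their setting, $Z$ is a source text, $Y$ is an attribute of its author, and $X$ is a summary generated from $Z$. Their embedded CITs (eCITs) replace the texts by feature vectors and are valid if the embedding of $Z$ is sufficient. Thams and Lundborg (2026) quantify the bias when it is not. Simnacher et al. observe that $H_0$ holds automatically for a model trained independently of the test sample, and that either hypothesis may hold otherwise. In their nearest neighbor example, the alternative arises because the $n$ test rows are among the $N$ training rows.

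This leaves open whether the dependence is a defect of particular learners or a necessary by-product of learning. We therefore ask: *how large must the test sample be before every accurate model trained on it fails some CIT?*

The closest results come from the literature on privacy. Tracing attacks (Dwork et al., 2015) and the score attack (Cai et al., 2023) show that an accurate estimator is correlated with its training data. They use the whole estimator, whereas a CIT sees only its outputs at the $n$ test texts. Dataset inference (Maini et al., 2024) pools evidence over many texts, but is studied empirically for given models. In the other direction, private prediction (Dwork and Feldman, 2018) limits the worst-case influence of any training row on an output. The Split-AI method of Tang et al. (2022) answers each query with submodels that were not trained on it, and provably defeats an attack that makes one direct query. That guarantee concerns a single row and does not extend to a sample, as Example 2 will show. To our knowledge, the largest sample size that an accurate model can withstand has not been determined.

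Our contributions are as follows. First, we define what it means for a learner to conceal a test sample from all tests (Section 2). Second, we show that routing queries to cross-fitted submodels conceals samples of size $o(\sqrt N)$, for an arbitrary learner (Section 3). Third, we construct an eCIT that compares the output in one row with the attributes in the other rows. It has finite-sample level and detects every sufficiently accurate learner, which shows that the order $\sqrt N$ cannot be improved (Subsection 4.2). Finally, we derive the minimax risk under concealment, with bounds that match up to constants for all $n\le N$ (Subsection 4.3).

## 2. Conditional (In)dependence for Models Trained on the Test Sample

All spaces are standard Borel. The corpus $D=(Z_i,Y_i)_{i=1}^N$ consists of $N\ge2$ i.i.d. rows with law $P$. A *model* is a Markov kernel $F$ from texts to an output space $\mathcal X$, which covers greedy and stochastic decoding. A fixed embedding of the output may be regarded as part of the model. A *learner* $A$ measurably maps the corpus, taken as an unordered collection of rows, and an independent random seed to a model.

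The test sample is $(X_i,Y_i,Z_i)_{i=1}^n$, where the outputs $X_i\sim F(\cdot\mid Z_i)$ are drawn independently. We write $Q_{\rm in}$ for its law when the test rows are the first $n$ rows of $D$. Equivalently, they are a uniformly random subset of $D$. We write $Q_{\rm out}$ for its law when the test rows are drawn from $P$ independently of $D$.

**Definition 1 (Concealment).** Let $\Delta_n(A,P)=\mathrm{TV}(Q_{\rm in},Q_{\rm out})$. The learner $A$ *conceals samples of size $n$ at level $\eta$* on a class $\mathcal P$ if $\Delta_n(A,P)\le\eta$ for all $P\in\mathcal P$.

Under $Q_{\rm out}$ and given the model, the test rows are i.i.d. and satisfy $H_0$. Hence a test of level $\alpha$ for the i.i.d. null laws with $(Z,Y)\sim P$ rejects with probability at most $\alpha+\Delta_n$ under $Q_{\rm in}$. This holds even if the test is designed with knowledge of $P$ and $A$. Rows of $D$ that are used to fit embedding maps count towards $n$.

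A natural attempt at concealment is to ignore each row when answering its own query. The next example, a leak known from leave-one-out target encoding (Prokhorenkova et al., 2018), shows that this is not enough.

**Example 2.** Let $Z$ and $Y\in\mathbb R$ have atomless laws. At a corpus text $Z_i$, the model returns $(N-1)^{-1}\sum_{j\ne i}Y_j$, and elsewhere it returns the mean of all $Y_j$. Then $X_i\perp\!\!\!\perp Y_i\mid Z_i$ for every $i$. However, $X_1-X_2=(Y_2-Y_1)/(N-1)$ under $Q_{\rm in}$, while $X_1=X_2$ under $Q_{\rm out}$. Thus $\Delta_2=1$.

## 3. Routed Models

Fix $K\ge2$ and a base learner $B$ that accepts corpora of any size. Give every text $z$ an independent uniform fold label $h(z)\in\{1,\dots,K\}$. Let $F_k$ be the model that $B$ fits to the rows with $h(Z_i)\neq k$. The *routed learner* $B_K$ returns the model
$$F(\cdot\mid z)=F_{h(z)}(\cdot\mid z).$$
This is cross-fitting (Chernozhukov et al., 2018) carried out inside a single model, and a variant of Split-AI.

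We consider two cases. If the text space is countable, the hash function $h$ is part of the seed. If $Z$ has an atomless law, labels are drawn for the corpus texts, and any other query receives a fresh label. In the second case we do not count the labels as part of the seed. In both cases, the labeled rows $V_i=(Z_i,Y_i,H_i)$ with $H_i=h(Z_i)$ are i.i.d. given the seed. All proofs are in Appendix A.

### 3.1 Single Rows

For real $Y$, write $m(z)=\mathbb E[Y\mid Z=z]$ and $\varepsilon_i=Y_i-m(Z_i)$. We set $0/0=0$ throughout.

**Proposition 3.** *For the learner $B_K$ and every $n\le N$, each row satisfies $X_i\perp\!\!\!\perp Y_i\mid Z_i$ under $Q_{\rm in}$. If $Y$ is real with $\operatorname{Var}(Y\mid Z)\le1$, then for every fixed measurable function $u$,*
$$\mathbb E_{Q_{\rm in}}\left[\frac{\big(\sum_{i\le n}u(X_i,Z_i)\,\varepsilon_i\big)^2}{\sum_{i\le n}u(X_i,Z_i)^2}\right]\le K .$$

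The generalised and projected covariance measures (Shah and Peters, 2020; Lundborg et al., 2024) are based on sums of this form when their regressions are known and their direction is fixed. For fixed $K$, such normalized sums remain bounded in probability even if the whole corpus is tested.

### 3.2 The Whole Test Sample

To cover all tests, we have to control what one output can say about the other rows. For an arbitrary nonrandom reference model $F_0$, which may depend on $P$, define
$$b=\mathbb E\,\mathrm{KL}\big(F_{H_1}(\cdot\mid Z_1)\,\big\|\,F_0(\cdot\mid Z_1)\big).$$
For finite $\mathcal X$, the uniform reference model gives $b\le\log|\mathcal X|$. For summaries of bounded length, $b$ is therefore at most linear in the number of tokens.

**Theorem 4 (Concealment by routing).** *For every base learner $B$, every law $P$ in either of the two cases above, and every $n\le N$,*
$$\Delta_n(B_K,P)\le Kn\sqrt{\frac{b}{2N}}+\sqrt{\frac{Kn}{2(N-n+1)}} .$$

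The proof treats one fold at a time. The outputs within that fold are produced without training on it. The other outputs carry at most about $nb$ nats of information on the fold, and only a fraction $n/N$ of this concerns its test rows. The base learner may memorize its data in any way.

**Corollary 5 (Concealment at negligible cost).** *Let $N\to\infty$, $n=o(\sqrt N)$ and $K=\lceil(N/n^2)^{1/6}\rceil$.*

*(a) If $\mathcal X$ is a fixed finite set, then $\Delta_n(B_K,P)\to0$ uniformly in $B$ and $P$.*

*(b) Let $Z$ be atomless under every $P\in\mathcal P$. Suppose that an estimator $\hat m$ fitted to $t$ rows satisfies $\mathbb E(\hat m(Z)-m(Z))^2\le\ell(t)=C(1+t)^{-a}$ at a fresh text $Z$, for all $t\ge0$ and $P\in\mathcal P$ and some constants $C,a>0$. Then routing $\hat m$ and adding Gaussian output noise gives a learner with*
$$\Delta_n\to0\qquad\text{and}\qquad\mathbb E_{Q_{\rm in}}(X_1-m(Z_1))^2\le(1+o(1))\,\ell(N),$$
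*uniformly on $\mathcal P$.*

**Remark 6.** Theorem 4 concerns the data available to a CIT, namely one output at each unmodified test text. It is not a guarantee against other queries. A paraphrase receives a new label and may be answered by a submodel trained on the original, a weakness that Tang et al. (2022) note for Split-AI.

## 4. Application

We now show that no other construction improves on the order $\sqrt N$. We describe the regression setting in Subsection 4.1, give the test in Subsection 4.2, and determine the cost of concealment in Subsection 4.3.

### 4.1 Regression Setting

Let $Z\sim\mu$, and let $\phi_1,\phi_2,\dots$ be orthonormal in $L^2(\mu)$.

**Assumption 1.** There is a constant $\kappa$ such that $\sum_{l\le d}\phi_l(z)^2\le\kappa d$ for all $z$ and $d$.

We maintain this assumption below. It holds for the Walsh functions on binary sequences and for the trigonometric basis on $[0,1]^q$. For a given $d$, write $\phi=(\phi_1,\dots,\phi_d)^\top$.

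Under $P_f$, the attribute given $Z$ is either *continuous*, with law $N(f(Z),1)$, or *binary*, with log odds $f(Z)$. Thus $m=g\circ f$, where $g$ is the identity or the logistic function. Outputs are real, the law of the seed does not depend on $f$, and the risk of a learner is
$$R(A,f)=\mathbb E_{Q_{\rm in}}(X_1-m(Z_1))^2 .$$
Accuracy has to be measured on the tested texts. Otherwise a model could satisfy $H_0$ by returning a constant on every text it recognizes.

### 4.2 A Test Based on Pairs of Rows

In view of Proposition 3, we discard the comparison of $X_i$ with $Y_i$ and compare $X_i$ with the attributes of similar texts. Let $\Lambda$ be the $n\times n$ matrix with $\Lambda_{ij}=\phi(Z_i)^\top\phi(Z_j)$ for $i\ne j$ and $\Lambda_{ii}=0$. With $e_i=X_i-m(Z_i)$, define
$$w=\Lambda e,\qquad T=\frac{w^\top\varepsilon}{|w|}.$$
The *pair test* rejects if $T>\sqrt{2\log(1/\alpha)}$. Statistics with a deleted diagonal are familiar from specification testing (Zheng, 1996) and higher-order influence functions (Robins et al., 2008).

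If $X^n\perp\!\!\!\perp Y^n\mid Z^n$, then given $(X,Z)^n$ the $\varepsilon_j$ are independent, centered and sub-Gaussian with variance proxy one. The pair test therefore has level $\alpha$ at every sample size, in particular under $Q_{\rm out}$.

**Theorem 7 (Detection of every accurate learner).** *Let $Y$ be continuous or binary and let $N\to\infty$. Let $n,d,r$ depend on $N$ and satisfy*
$$2\le n\le N,\qquad d\to\infty,\qquad d\log^2N=o(N),\qquad d/N\le r^2\le1 .$$
*Suppose that learners $A_N$ satisfy $R(A_N,\theta^\top\phi)\le\rho$ for all $|\theta|\le r$, where*
$$\rho=o\Big(\min\Big\{r^2,\ \frac{d\,n\min(n,d)}{N^2}\Big\}\Big).\tag{1}$$
*Then there are $f_N=\theta_N^\top\phi$ with $|\theta_N|\le r$ under which $T\to\infty$ in $Q_{\rm in}$-probability. In particular, $\Delta_n(A_N,P_{f_N})\to1$.*

The test does not depend on the learner, but it uses $m$. For continuous $Y$, it is enough to have a sufficient embedding in which $m$ is linear with unknown coefficients, as the oracle eCIT of Simnacher et al. (2026) does.

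**Corollary 8 (Detection with a sufficient embedding).** *Let $Y$ be continuous and $p$ be fixed. The functions $f_N$ in Theorem 7 can be chosen so that the following holds. Let $\omega_Z$ be any nonrandom map into $\mathbb R^p$, possibly depending on $N$, whose coordinates span a space containing $f_N$. Let $\Pi$ project onto the column space of the matrix with rows $\omega_Z(Z_i)^\top$, $i\le n$, and put*
$$\tilde w=(I_n-\Pi)\Lambda(I_n-\Pi)X^n,\qquad \tilde T=\tilde w^\top Y^n/|\tilde w| .$$
*Then rejecting for $\tilde T>\sqrt{2\log(1/\alpha)}$ has level $\alpha$, and $\tilde T\to\infty$ in $Q_{\rm in}$-probability.*

**Remark 9.** Some outside information on $f$ is necessary. Given a prior, let the learner draw $\tilde f$ from the posterior and output $g(\tilde f(z))$. Its average risk is twice the Bayes risk. Since $(\tilde f,D)$ has the same law as $(f,D)$, the prior average of $Q_{\rm in}$ is a mixture of the null laws with $X=m(Z)$. A single test that has level $\alpha$ for every $f$ thus has average power at most $\alpha$, even for $n=N$.

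### 4.3 The Cost of Concealment

For $\beta>0$, consider the ellipsoid
$$\mathcal F_\beta=\Big\{\sum_l\theta_l\phi_l:\ \sum_l l^{2\beta}\theta_l^2\le1\Big\}.$$
For the trigonometric basis on $[0,1]^q$, ordered by frequency, it corresponds to Sobolev smoothness $\beta q$. Let $R^*_{n,N}$ be the infimum of $\sup_{f\in\mathcal F_\beta}R(A,f)$ over all learners that conceal samples of size $n$ at level $\eta$ on this class. Define
$$\psi_0=N^{-\frac{2\beta}{2\beta+1}},\qquad \psi=\min\Big\{\Big(\frac nN\Big)^{\frac{4\beta}{2\beta+1}},\ \Big(\frac n{N^2}\Big)^{\frac{\beta}{\beta+1}}\Big\}.$$

**Theorem 10 (Minimax risk under concealment).** *Let $Y$ be continuous, $\mu$ be atomless and $\eta\in(0,1)$. For all sufficiently large $N$ and all $1\le n\le N$,*
$$R^*_{n,N}\asymp\psi_0+\psi,$$
*with constants that do not depend on $n$ or $N$.*

For $\beta<1/2$, that is, for smoothness below half the dimension, there are three regimes.

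| Test sample size | Minimax risk | Attained by |
|---|---|---|
| $n\le N^{1/2}$ | $N^{-2\beta/(2\beta+1)}$ | routing, with output noise of the order of the estimation error |
| $N^{1/2}\le n\le N^{2/(2\beta+3)}$ | $(n/N)^{4\beta/(2\beta+1)}$ | routing, with larger output noise |
| $N^{2/(2\beta+3)}\le n\le N$ | $(n/N^2)^{\beta/(\beta+1)}$ | perturbing the coefficients |

The last rate has the form of the differentially private rate of Cai et al. (2023) with privacy parameter $n^{-1/2}$. On its own, it would make concealment free only up to $n\asymp N^{2\beta/(2\beta+1)}$. For one derivative in ten dimensions, this is $N^{1/6}$ instead of the true threshold $N^{1/2}$. For $\beta\ge1/2$ the middle regime disappears, and $N^{2\beta/(2\beta+1)}$ is the threshold.

**Corollary 11 (The square-root threshold).** *Let $\beta<1/2$ and $n/\sqrt N\to\infty$, and let $Y$ be continuous or binary. Suppose that learners $A_N$ have risk $O(\psi_0)$ uniformly on $\mathcal F_\beta$. Then the pair test with $d=\lfloor\psi^{-1/(2\beta)}\rfloor$ has power tending to one along some sequence $f_N\in\mathcal F_\beta$.*

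## 5. Conclusion

We asked whether a model trained on the test sample must show conditional dependence. It need not do so in any single row, and it can hide the dependence from every test on $o(\sqrt N)$ rows. For rich regression classes, the dependence becomes unavoidable beyond that size unless the learner gives up accuracy, by the amount stated in Theorem 10.

The dependence that cannot be removed runs between the output in one row and the attributes in others. A test intended to work against every learner should therefore use pairs of rows. Our results do not call into question the rejections reported by Simnacher et al. (2026). They limit what a non-rejection can establish.

We assumed independent rows, which excludes recurring speakers, and proved the full minimax rate only for Gaussian attributes. Dependent rows, and testers who may also query paraphrases of the test texts, remain to be studied.

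## Appendix A. Proofs

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the bound $I(V;O)\le\mathbb E\,\mathrm{KL}(\mathbb P^{O\mid V}\|Q)$, which holds for every fixed law $Q$. We also use two published results.

*Matrix Chernoff bound* (a consequence of Tropp, 2012, Theorem 1.1). Consider independent positive semidefinite $d\times d$ matrices of norm at most $L$ whose expected sum has norm at most $N$. Their sum has norm at most $3N$ except with probability $d(e/3)^{3N/L}$.

*Brascamp–Lieb inequality* (Brascamp and Lieb, 1976, Theorem 4.1). Under a density proportional to $e^{-U}$ with $\nabla^2U\succ0$, every smooth square-integrable $u$ satisfies $\operatorname{Var}(u)\le\mathbb E[\nabla u^\top(\nabla^2U)^{-1}\nabla u]$.

The first lemma is a standard use of the chain rule. Related random-subset arguments appear in generalization bounds (Negrea et al., 2019).

**Lemma 12.** *Let $V_1,\dots,V_t$ be i.i.d., and let the conditional law of $O$ given them be invariant under their permutations. Then $I(V^s;O)\le(s/t)\,I(V^t;O)$ for $1\le s\le t$.*

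*Proof.* By independence, $I(V^s;O)=\sum_{j\le s}\iota_j$ with $\iota_j=I(V_j;O,V^{j-1})$. By symmetry, $\iota_{j+1}\ge I(V_{j+1};O,V^{j-1})=\iota_j$. The average of the first $s$ terms is thus at most the average of all $t$. ∎

### Proof of Proposition 3

The output $X_i$ is a function of $Z_i$, $H_i$, the other labeled rows, the seed and the decoding noise. Given $Z_i$, these are jointly independent of $Y_i$, which proves the first claim.

Let $u_i=u(X_i,Z_i)$, and let $S_k$ and $v_k$ be the sums of $u_i\varepsilon_i$ and of $u_i^2$ over the test rows in fold $k$. By the Cauchy–Schwarz inequality, the ratio in the statement is at most $\sum_kS_k^2/v_k$. Condition on the seed, all texts and labels, the attributes outside fold $k$, and the outputs in fold $k$. The $\varepsilon_i$ in fold $k$ are then independent and centered, with variance at most one. Hence $\mathbb E[S_k^2/v_k]\le1$. ∎

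### Proof of Theorem 4

We condition on the seed. The unconditional bound then follows from the convexity of total variation and the concavity of the square root.

*Step 1: intermediate laws.* Given the labeled corpus, draw independent rows $V_1',\dots,V_n'$, where $V_i'$ has the law of a labeled row conditioned on having label $H_i$. For $k=0,\dots,K$, let $Q_k$ be the law of the test sample whose $i$th row is $V_i'$ if $H_i\le k$ and $V_i$ otherwise. Its output is drawn from $F_{H_i}$, and the submodels are always trained on $D$. Then $Q_0=Q_{\rm in}$.

*Step 2: replacing one fold.* Fix $k\ge1$. Let $N_k$ and $n_k$ count the indices $i\le N$ and $i\le n$ with $H_i=k$. Let $\mathcal C$ consist of all labels and all $V_i,V_i'$ with $H_i\ne k$. Given $\mathcal C$, the $N_k$ corpus rows in fold $k$ are i.i.d., the submodel $F_k$ is fixed, and so are the test rows outside fold $k$. Denote the texts of the latter by $\tilde Z_i$ and the vector of their outputs by $O$. The conditional law of $O$ is symmetric in the corpus rows of fold $k$.

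Let $W$ and $W'$ collect the $V_i$ and the $V_i'$ with $i\le n$ and $H_i=k$. Given $\mathcal C$, a sample from $Q_{k-1}$ is obtained from $(W,O)$ by drawing the remaining outputs from $F_k$. A sample from $Q_k$ is obtained from $(W',O)$ in the same way. The law of $(W',O)$ is the product of the marginals of $(W,O)$. The conditional divergence of the two samples is therefore at most the mutual information of $W$ and $O$ under the conditional law.

By Lemma 12, this is at most $n_k/N_k$ times the information that $O$ carries on the whole fold. We bound the latter using the reference law $\bigotimes_iF_0(\cdot\mid\tilde Z_i)$ and average over $\mathcal C$. This gives
$$\mathrm{KL}(Q_{k-1}\|Q_k)\le\sum_{i\le n}\mathbb E\Big[\frac{n_k}{N_k}\mathbf 1\{H_i\ne k\}\,\lambda_i\Big],\qquad\lambda_i=\mathrm{KL}\big(F_{H_i}(\cdot\mid\tilde Z_i)\,\|\,F_0(\cdot\mid\tilde Z_i)\big).$$
Since $F_{H_i}$ does not use row $i$, we may replace $\tilde Z_i$ by $Z_i$ in the $i$th expectation. Then $\lambda_i$ has mean $b$ and is symmetric in the $N-1$ other labeled rows. On $\{H_i\ne k,\ N_k>0\}$, averaging over the permutations of these rows replaces $n_k/N_k$ by $(n-1)/(N-1)$. Hence
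$$\mathrm{KL}(Q_{k-1}\|Q_k)\le\frac{n(n-1)b}{N-1}\le\frac{n^2b}{N}.\tag{2}$$

*Step 3: the fold sizes.* Let $C=(N_1,\dots,N_K)$. Given $C$ and the labels of the test rows, $Q_K$ and $Q_{\rm out}$ coincide. Under $Q_{\rm out}$ these labels are independent of $C$. Therefore
$$\mathrm{KL}(Q_K\|Q_{\rm out})\le I(H^n;C)=\sum_{i\le n}I(H_i;C^{(i)}),$$
where $C^{(i)}$ contains the label counts of $H_i,\dots,H_N$. Put $t=N-i+1$ and $\pi_k=\mathbb P(H_1=k)$. Given $C^{(i)}$, the label $H_i$ has law $C^{(i)}/t$. Bounding KL by the $\chi^2$ divergence,
$$I(H_i;C^{(i)})\le\sum_{k:\pi_k>0}\frac{\operatorname{Var}(C_k^{(i)}/t)}{\pi_k}\le\frac Kt .$$
Thus $\mathrm{KL}(Q_K\|Q_{\rm out})\le Kn/(N-n+1)$. Applying Pinsker's inequality to this bound and to (2), and summing the $K+1$ distances, proves the theorem. ∎

### Proof of Corollary 5

The choice of $K$ gives $K\to\infty$ and $K^{3/2}n/\sqrt N\to0$. Part (a) follows from Theorem 4 with $b\le\log|\mathcal X|$.

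For (b), the submodel answering $Z_1$ is fitted to $t\sim\mathrm{Bin}(N-1,1-1/K)$ i.i.d. rows that are independent of $Z_1$. Its mean squared error is at most $\bar\ell=\mathbb E\ell(t)$, and $\bar\ell=(1+o(1))\ell(N)$ by Hoeffding's inequality. Add output noise of variance $\bar\ell/K$. The risk is then at most $(1+1/K)\bar\ell$. The reference model $N(m(z),\bar\ell/K)$ gives $b\le K/2$, so Theorem 4 yields $\Delta_n\to0$. ∎

### Proof of Theorem 7

Draw $\theta\sim N(0,\tau^2I_d)$ with $\tau^2=r^2/(2d)\ge1/(2N)$, and draw the corpus from $P_f$ with $f=\theta^\top\phi$. Then $|\theta|\le r$ with probability tending to one. Generate outputs at all $N$ corpus texts, and extend $e_i$, $\varepsilon_i$ and $\Lambda_{ij}$ to indices up to $N$. The risk bound and Markov's inequality give
$$|e|^2=O_{\mathbb P}(N\rho).\tag{3}$$
Write $\varphi_i=\phi(Z_i)$, let $\Phi$ have rows $\varphi_i^\top$, and put
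$$G=\Phi^\top\Phi,\qquad\tilde G=\sum_i\varepsilon_i^2\varphi_i\varphi_i^\top,\qquad J=\sum_ig'(\theta^\top\varphi_i)\varphi_i\varphi_i^\top\preceq G,\qquad v=\Phi^\top e .$$

*Step 1: a regular event.* Let $c_0=g'(\sqrt{2\kappa})/4$. With probability tending to one,
$$\max_i\varepsilon_i^2\le4\log N,\quad\|G\|,\|\tilde G\|\le3N,\quad\max_i\Big|\sum_j\Lambda_{ij}\varepsilon_j\Big|\le N,\quad\operatorname{tr}J\ge c_0Nd.\tag{4}$$
The first bound is a sub-Gaussian union bound. The second follows from the matrix Chernoff bound with $L=4\kappa d\log N$, after dropping the terms with $\varepsilon_i^2>4\log N$. For the third, condition on $\theta$ and the texts. On $\{\|G\|\le3N\}$, each sum is sub-Gaussian with variance proxy at most $\varphi_i^\top G\varphi_i\le3\kappa Nd$, so a union bound applies.

For the last bound, $|\theta|\le1$ implies $\mu(|f|>\sqrt{2\kappa})\le1/(2\kappa)$. Since $\mathbb E|\varphi_i|^2=d$ and $|\varphi_i|^2\le\kappa d$, the summands of $\operatorname{tr}J$ have conditional mean at least $2c_0d$ given such a $\theta$. They lie in $[0,\kappa d]$, so Chebyshev's inequality applies.

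By (3) and (4), $|v|=O_{\mathbb P}(N\sqrt\rho)$.

*Step 2: the sum over all pairs in the corpus.* We show that
$$\sum_{i,j\le N}e_i\Lambda_{ij}\varepsilon_j=\operatorname{tr}J+o_{\mathbb P}(Nd).\tag{5}$$
The score attack obtains relations of this kind in expectation from Stein's identity. To obtain one in probability, we use its second-order version (cf. Bellec and Zhang, 2021).

Let $\mathbb E_*$ denote expectation over $\theta$ given the corpus and the outputs. The outputs depend on $\theta$ only through the corpus. The posterior density is therefore proportional to $e^{-U}$, where
$$\nabla U=\theta/\tau^2-\Phi^\top\varepsilon,\qquad\nabla^2U=J+\tau^{-2}I_d .$$
Here $\varepsilon$, $v$ and $J$ are regarded as functions of $\theta$, and $\nabla v=-J$. Define
$$\delta=v^\top\nabla U-\operatorname{div}v=v^\top\theta/\tau^2-v^\top\Phi^\top\varepsilon+\operatorname{tr}J.\tag{6}$$
The function $U$ is strongly convex and all derivatives involved have polynomial growth, so we may integrate by parts twice:
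$$\begin{aligned}\mathbb E_*\delta^2=\mathbb E_*[v^\top\nabla\delta]&=\mathbb E_*[v^\top\nabla^2U\,v]+\sum_{k,l}\mathbb E_*\big[v_l(\partial_lv_k\,\partial_kU-\partial_k\partial_lv_k)\big]\\&=\mathbb E_*\big[v^\top\nabla^2U\,v+\operatorname{tr}(J^2)\big].\end{aligned}$$
On $\{\|G\|\le3N\}$, which depends only on the texts, this is at most $5N\,\mathbb E_*|v|^2+9N^2d$. On the same event, the Brascamp–Lieb inequality gives
$$\mathbb E_*|v-\mathbb E_*v|^2\le\mathbb E_*\operatorname{tr}\big(J(J+\tau^{-2}I_d)^{-1}J\big)\le3Nd .$$
It follows that $|\mathbb E_*v|\le|v|+O_{\mathbb P}(\sqrt{Nd})$, and hence that $\mathbb E_*|v|^2=O_{\mathbb P}(N^2\rho+Nd)$. Therefore
$$\delta^2=O_{\mathbb P}(N^3\rho+N^2d)=o_{\mathbb P}(N^2d^2),$$
because $d\to\infty$ and (1) implies $\rho=o(d^2/N)$.

Moreover, $|v^\top\theta|/\tau^2=O_{\mathbb P}(Nd\sqrt\rho/r)=o_{\mathbb P}(Nd)$. By (6), $v^\top\Phi^\top\varepsilon=\operatorname{tr}J+o_{\mathbb P}(Nd)$. This quantity differs from the left side of (5) by the diagonal terms, which satisfy
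$$\Big|\sum_ie_i|\varphi_i|^2\varepsilon_i\Big|\le\kappa d\,|e|\,|\varepsilon|=O_{\mathbb P}(Nd\sqrt\rho)=o_{\mathbb P}(Nd).$$
This proves (5).

*Step 3: passing to the test sample.* By symmetry, we may take the test rows to be a uniformly random $n$-subset $\mathcal S$ of the corpus. Put $a_{ij}=e_i\Lambda_{ij}$ and $c_{ij}=a_{ij}\varepsilon_j$. The numerator of $T$ is $\Xi=\sum_{i,j\in\mathcal S}c_{ij}$, and $|w|^2=\sum_{j\in\mathcal S}(\sum_{i\in\mathcal S}a_{ij})^2$. We condition on everything except $\mathcal S$.

Let $p_t\le(n/N)^t$ be the probability that $t$ given indices belong to $\mathcal S$, and let $s_{ij}=c_{ij}+c_{ji}$. Sorting pairs of pairs by their overlap gives
$$\operatorname{Var}_{\mathcal S}\Xi=(p_2-2p_3+p_4)\sum_{i<j}s_{ij}^2+(p_3-p_4)\sum_i\Big(\sum_js_{ij}\Big)^2+(p_4-p_2^2)\Big(\sum_{i<j}s_{ij}\Big)^2 .$$
Since $p_4\le\min(p_3,p_2^2)$, we obtain the first of the following bounds. The second follows by expanding the square.
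$$\operatorname{Var}_{\mathcal S}\Xi\le p_2\sum_{i<j}s_{ij}^2+p_3\sum_i\Big(\sum_js_{ij}\Big)^2,\qquad\mathbb E_{\mathcal S}|w|^2\le p_2\sum_{i,j}a_{ij}^2+p_3\sum_j\Big(\sum_ia_{ij}\Big)^2 .$$
Note that $\sum_ia_{ij}=\varphi_j^\top v-e_j|\varphi_j|^2$. On the event (4), with a constant $C$,
$$\begin{aligned}\sum_{i,j}(a_{ij}^2+c_{ij}^2)&\le\sum_ie_i^2\,\varphi_i^\top(G+\tilde G)\varphi_i\le6\kappa Nd\,|e|^2,\\
\sum_j\Big\{\Big(\sum_ia_{ij}\Big)^2+\Big(\sum_ic_{ij}\Big)^2\Big\}&\le2v^\top(G+\tilde G)v+2\kappa^2d^2(1+4\log N)|e|^2\le CN^2|e|^2,\\
\sum_i\Big(\sum_jc_{ij}\Big)^2&\le N^2|e|^2 .\end{aligned}$$
With (3), both $\operatorname{Var}_{\mathcal S}\Xi$ and $\mathbb E_{\mathcal S}|w|^2$ are $O_{\mathbb P}(\rho n^2(n+d))$. Set $M=n^2d/N$. By (1),
$$\frac{\rho n^2(n+d)}{M^2}\le\frac{2\rho N^2}{d\,n\min(n,d)}\to0.\tag{7}$$
On the other hand, (4), (5) and $p_2\ge n^2/(2N^2)$ give $\mathbb E_{\mathcal S}\Xi\ge(c_0/2-o_{\mathbb P}(1))M$. Hence there are constants $\zeta_N\to0$ such that, with probability tending to one,
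$$\Xi\ge c_0M/4\qquad\text{and}\qquad|w|\le\zeta_NM.\tag{8}$$

*Step 4: removing the prior.* Since $\mathbb P(|\theta|\le r)\to1$, there are $\theta_N$ with $|\theta_N|\le r$ given which (8) has probability tending to one. Under these parameters $T\to\infty$. As $T$ is sub-Gaussian under $Q_{\rm out}$, it follows that $\Delta_n\to1$. ∎

### Proof of Corollary 8

All vectors and matrices now refer to the $n$ test rows. Since $I_n-\Pi$ annihilates $(m(Z_i))_{i\le n}$,
$$\tilde w=(I_n-\Pi)(w-\Lambda\Pi e),\qquad\tilde w^\top Y^n=\tilde w^\top\varepsilon .$$
The level follows as for $T$.

We first bound $x_n=\mathbb E\|\Pi\Lambda\|_F^2$. A subscript $-j$ marks objects built from the sample without row $j$. The $j$th column of $\Lambda$ has a zero in position $j$, and its other entries are $\Phi_{-j}\varphi_j$. Deleting the $j$th entry of a vector in the range of $\Pi$ thus preserves its inner product with this column and does not increase its norm. Hence $|\Pi\Lambda_{\cdot j}|\le|\Pi_{-j}\Phi_{-j}\varphi_j|$. The square of the right side has expectation over $Z_j$ equal to
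$$\operatorname{tr}(\Pi_{-j}\Phi_{-j}\Phi_{-j}^\top)\le\sqrt p\,\|\Pi_{-j}\Lambda_{-j}\|_F+p\kappa d .$$
Thus $x_n\le n(\sqrt{px_{n-1}}+p\kappa d)$, with $x_1=0$. By induction, $x_n\le pn(n+2\kappa d)$.

Take $f_N$ from Step 4 above. The noise $\varepsilon$ is standard normal and independent of the texts. Therefore $|\Pi\varepsilon|=O_{\mathbb P}(1)$ and $|\Pi\Lambda\varepsilon|^2=O_{\mathbb P}(x_n)$. Also $|e|^2=O_{\mathbb P}(n\rho)$. By (7), both $|\Lambda\Pi e|$ and $e^\top\Pi\Lambda\varepsilon$ are $o_{\mathbb P}(M)$. Together with (8), this gives $|\tilde w|=o_{\mathbb P}(M)$ and
$$\tilde w^\top\varepsilon=\Xi-e^\top\Pi\Lambda\varepsilon-(w-\Lambda\Pi e)^\top\Pi\varepsilon=\Xi+o_{\mathbb P}(M).$$
Hence $\tilde T\to\infty$. ∎

### Proof of Theorem 10 and Corollary 11

For $f\in\mathcal F_\beta$, let $\theta$ be the vector of its first $d$ coefficients. Then $\|f-\theta^\top\phi\|_{L^2(\mu)}^2\le d^{-2\beta}$. For continuous $Y$, we have $\mathbb E[\varphi_iY_i]=\theta$, $\mathbb EY_i^2\le2$ and $\mathbb E|\varphi_iY_i|^2\le2\kappa d$.

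*Step 1: routing.* Take $K=2$. Let the base learner compute $\hat\theta=\frac2{N-1}\sum_j\varphi_jY_j$, summing over its rows, and return the model $N(\phi(z)^\top\hat\theta,s^2)$. The vector $\hat\theta$ used at $Z_1$ is independent of $Z_1$, has mean $\theta$, and satisfies $\mathbb E|\hat\theta-\theta|^2\le8\kappa d/N$. The reference model $N(\phi(z)^\top\theta,s^2)$ gives $b\le4\kappa d/(Ns^2)$.

With $s^2=32\kappa dn^2/(\eta N)^2$, the first term in Theorem 4 is at most $\eta/2$. So is the second if $n/N$ is small enough. The risk is at most
$$d^{-2\beta}+8\kappa d/N+s^2\lesssim d^{-2\beta}+d/N+dn^2/N^2.\tag{9}$$

*Step 2: perturbing the coefficients.* Let the model output $\phi(z)^\top\tilde\theta$, where $\tilde\theta=N^{-1}\sum_{j\le N}\varphi_jY_j+s\xi$ and $\xi\sim N(0,I_d)$. We obtain $Q_{\rm out}$ by keeping the test rows and replacing them in the corpus by fresh rows, marked with primes. Given all rows, the two Gaussian laws of $\tilde\theta$ have divergence
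$$\frac{\big|\sum_{j\le n}(\varphi_jY_j-\varphi_j'Y_j')\big|^2}{2N^2s^2},$$
whose mean is at most $2\kappa nd/(Ns)^2$. By Pinsker's inequality, $s^2=\kappa nd/(\eta N)^2$ ensures $\Delta_n\le\eta$.

At a fresh text, the risk is at most $d^{-2\beta}+2\kappa d/N+ds^2$. Replacing row 1 of the corpus by a fresh row changes the output at $Z_1$ by a term with second moment at most $8\kappa^2d^2/N^2$. Hence
$$R(A,f)\lesssim d^{-2\beta}+d/N+nd^2/N^2.\tag{10}$$

*Step 3: the upper bound.* Let $\bar\psi=\max(\psi_0,\psi)$ and $d=\lceil\bar\psi^{-1/(2\beta)}\rceil$, so that $d^{-2\beta}+d/N\lesssim\bar\psi$. If the minimum defining $\psi$ is attained by its second term, then $nd^2/N^2\lesssim\bar\psi$, and we use (10). Otherwise $dn^2/N^2\lesssim\bar\psi$, and we use (9). This is permitted for large $N$, since in this case $(n/N)^{4\beta/(2\beta+1)}\le N^{-\beta/(\beta+1)}$.

*Step 4: the lower bound $\psi_0$.* Use the prior from the proof of Theorem 7 with $d=\lfloor N^{1/(2\beta+1)}\rfloor$ and $r=d^{-\beta}$. The event (4) does not involve the learner. Given the corpus and the outputs of any learner, $e\in\mathbb R^N$ is Gaussian with covariance
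$$\Gamma=\Phi(G+\tau^{-2}I_d)^{-1}\Phi^\top\preceq I_N .$$
On (4), $\operatorname{tr}\Gamma\ge\operatorname{tr}G/(5N)\ge c_0d/5$. The conditional mean of $|e|^2$ is at least $\operatorname{tr}\Gamma$, and its conditional variance is at most four times that mean. Thus $|e|^2\ge c_0d/10$ with probability tending to one. The ball $|\theta|\le r$ lies in $\mathcal F_\beta$ and has prior probability tending to one. Every learner therefore has maximal risk $\gtrsim d/N\asymp\psi_0$.

*Step 5: the lower bound $\psi$.* Consider any sequence with $N\to\infty$ and $\psi/\psi_0\to\infty$, and learners with maximal risk $\rho=o(\psi)$. Here $Y$ may be continuous or binary. Put $d=\lfloor\psi^{-1/(2\beta)}\rfloor$ and $r=d^{-\beta}$. Eventually $\psi_0\le\psi\le N^{-\beta/(\beta+1)}$, so that $n\ge\sqrt N$, $d\to\infty$ and $d\le N^{1/(2\beta+1)}$. Hence $d\log^2N=o(N)$ and $d/N\le r^2\le1$. The definition of $\psi$ gives
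$$r^2\ge\psi,\qquad dn^2/N^2\gtrsim\psi,\qquad d^2n/N^2\gtrsim\psi .$$
So (1) holds, and Theorem 7 yields $f_N\in\mathcal F_\beta$ with $T\to\infty$ and $\Delta_n\to1$.

If the lower bound in Theorem 10 failed, there would be a sequence of concealing learners with $N\to\infty$ and maximal risk $o(\psi_0+\psi)$. Step 4 forces $\psi/\psi_0\to\infty$ along it, and then $\Delta_n\to1$ contradicts $\Delta_n\le\eta$. This proves Theorem 10.

For $\beta<1/2$, the condition $n/\sqrt N\to\infty$ implies $\psi/\psi_0\to\infty$. A risk of order $\psi_0$ is then $o(\psi)$, and Step 5 proves Corollary 11. ∎
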